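# Single Hidden Layer Logistic Networks Have Polynomially Many Zeros on Every Line

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We prove that a network with one hidden layer of $q$ logistic units, restricted to a line, either vanishes identically or has at most $(2q)^C$ zeros. The constant $C$ is absolute and the weights are unrestricted. The classical bound is exponential in $q$. It follows that such networks with $r$ inputs and a squashed output have $L_1$ metric entropy $O(qr\log(2qr/\varepsilon))$ on the unit cube. For bounded targets and inputs with a bounded density on the cube, a sieve estimator may therefore use $o(n/\log n)$ hidden units with $n$ observations and no constraint on the weights. We also obtain an exponential separation, for approximation in measure, between logistic networks with one hidden layer and with many.*

**Keywords**—Feedforward networks, Logistic squashing function, Zeros, Metric entropy, Method of sieves, Möbius inversion.

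## 1. INTRODUCTION

Hornik, Stinchcombe, and White (1989) showed that one hidden layer suffices for universal approximation, whatever the squashing function. For questions about learning and about the size of networks, they pointed to the metric entropy of networks with a fixed number of hidden units. Their networks have arbitrary real weights. Does the number of hidden units alone limit how complicated such a network can be?

For general squashing functions it does not. There are smooth squashing functions for which a few units produce arbitrarily many oscillations (Sontag, 1992; Maiorov & Pinkus, 1999). For the logistic function, clearing denominators and applying Descartes' rule gives at most $2^q-1$ zeros on a line. Khovanskii's (1991) theory also gives exponential bounds. Accordingly, the topological bounds of Bianchini and Scarselli (2014) for one hidden layer are polynomial in $q$ for the arctangent but exponential for the hyperbolic tangent. We know of no earlier subexponential bound. The difficulty is that large output weights can magnify whatever is left when the units nearly cancel.

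The same difficulty appears in estimation. White (1990) and Barron (1994) control the weights as well as the number of units. Without such control, Karpinski and Macintyre (1997) bound the Vapnik–Chervonenkis dimension by $O(q^4r^2)$. Bartlett and Williamson (1996) obtain a nearly linear bound for inputs on a bounded integer grid, and Maiorov and Meir (2000) use grids to prove lower bounds for approximation. These arguments do not control the network between grid points.

The present paper proves a polynomial bound on the number of zeros, which supplies that control. A logistic unit can be expanded in real exponentials or in its complex poles. These two descriptions underlie the uniqueness theorems of Sussmann (1992) and Fefferman (1994). We need a quantitative and local version of uniqueness, valid when units nearly coincide and when their slopes fill many scales. We obtain it by performing Möbius inversion in both expansions.

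Section 2 states the results and Section 3 discusses their scope. The proofs are in the appendix.

## 2. MAIN RESULTS

### Definition 2.1

Let $\sigma(s)=1/(1+e^{-s})$. For $q,r\ge1$, $\Sigma_q^r$ is the class of functions
$$f(x)=\beta_0+\sum_{j=1}^q\beta_j\sigma(w_j\cdot x+b_j),\qquad w_j\in\mathbb R^r,\quad \beta_j,b_j\in\mathbb R.\qquad\square$$

The hyperbolic tangent gives the same class.

### Theorem 2.1

There is an absolute constant $C$ such that every $f\in\Sigma_q^1$ that is not identically zero has at most $Z_q=(2q)^C$ distinct real zeros. □

The restriction of a member of $\Sigma_q^r$ to a line belongs to $\Sigma_q^1$, so the theorem applies in every input dimension.

A *squashing function* is a nondecreasing $\Psi:\mathbb R\to[0,1]$ with limits $0$ and $1$. Placing one at the output covers classifiers, truncated outputs and logistic output units.

### Corollary 2.1

For every squashing function $\Psi$ and every $f\in\Sigma_q^r$, the total variation of $\Psi\circ f$ along any line is at most $2Z_q$. □

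For a probability measure $\mu$, write $\rho_\mu(f,g)=\inf\{\varepsilon>0:\mu(|f-g|>\varepsilon)<\varepsilon\}$.

### Corollary 2.2

Let $g$ be the Chebyshev polynomial of degree $2^l$, $l\ge2$, and let $\mu$ be the arcsine law on $[-1,1]$. Networks with $l$ hidden layers of three logistic units approximate $g$ uniformly on $[-1,1]$ to any accuracy. If $f\in\Sigma_q^1$ and $\rho_\mu(f,g)<1/6$, then $2q>2^{(l-2)/C}$. □

This is the oscillation argument that Telgarsky (2016) used for piecewise polynomial units. Theorem 2.1 makes it available for one logistic layer with unrestricted weights.

### Definition 2.2

Given $\Psi$, let $\mathcal N(\varepsilon)$ be the least number of $[0,1]$-valued functions needed to approximate every $\Psi\circ f$, $f\in\Sigma_q^r$, within $\varepsilon$ in $L_1([0,1]^r)$ with Lebesgue measure. □

### Theorem 2.2

For every squashing function $\Psi$ and $0<\varepsilon\le1$,
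$$\log\mathcal N(\varepsilon)\le C'qr\log(2qr/\varepsilon),$$
where $C'$ is absolute. □

Thus logarithmically many bits per weight describe the output, however large the weights are.

### Corollary 2.3

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in[0,1]^r\times[0,1]$. Suppose the law $\mu$ of $X$ has density at most $K$, and put $m(x)=E(Y\mid X=x)$. Let $\hat m$ minimize the empirical squared error over a minimal $1/n$-cover as in Definition 2.2. Then, in $L_2(\mu)$ and with $C''$ absolute,
$$E\|\hat m-m\|^2\le2\inf_{f\in\Sigma_q^r}\|\Psi\circ f-m\|^2+C''\,\frac{K+qr\log(2qrn)}{n}.$$
If $\Psi$ is truncation to $[0,1]$ and $r$ is fixed, the estimator is consistent whenever $q\to\infty$ and $q=o(n/\log n)$. □

The last consequence is of the kind sought in connection with Koiran's (2011) real $\tau$-conjecture.

### Corollary 2.4

For $c_0,\dots,c_q>0$ and real exponents, the equation $\prod_{j=1}^q(1+c_jx^{a_j})^{\gamma_j}=c_0x^{\gamma_0}$ either holds identically or has at most $Z_q+1$ positive solutions. □

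## 3. DISCUSSION AND CONCLUDING REMARKS

With one logistic hidden layer, the number of units controls oscillation up to a fixed power and entropy up to a logarithm. No choice of weights changes this.

The results have several limitations. The exponent $C$ produced by the proof is very large, and we have not computed it. Theorem 2.2 concerns Lebesgue measure, and hence bounded densities. It does not bound the Vapnik–Chervonenkis dimension. Corollary 2.3 concerns least squares over a finite cover and gives no efficient training method. The true order of the number of zeros, a nearly linear entropy bound for every $\mu$, and the case of two hidden layers all remain open here.

## MATHEMATICAL APPENDIX

Besides elementary facts about primes and polynomials, we use the following.

- A nonzero function $\sum_ip_i(x)e^{\lambda_ix}$, with real $\lambda_i$ and real polynomials $p_i$, has fewer than $\sum_i(1+\deg p_i)$ real zeros (Pólya & Szegő, 1976, Part V).
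- If $x^{3/4}\le y\le x$, the number of primes in $[x,x+y]$ is asymptotic to $y/\log x$ (Ingham, 1937).
- If $m\ge W$, then $m$ real polynomials of degree at most $\Delta$ in $W$ variables have at most $(8e\Delta m/W)^W$ sign patterns (Warren, 1968; Goldberg & Jerrum, 1995).

The use of consecutive Taylor coefficients follows Turán's (1984) power sum method. Truncated Möbius sums are familiar as mollifiers of the zeta function (Titchmarsh, 1986).

### Notation

Put $\varphi(s)=1/(e^s-1)$. Since $\sigma(s)=1-\varphi(s)+2\varphi(2s)=1-\sigma(-s)$, a nonconstant network on the line has the form
$$f(z)=\text{constant}+\sum_{j=1}^q\beta_j\varphi(a_j(c_j-z)),\qquad a_j>0.$$
Until Theorem 2.1 is proved, *units* are these terms and $q$ counts them. They come in pairs with equal $c_j$ and opposite $\rho_j=\beta_j/a_j$.

Take a given real point as origin. Set
$$e_k=f^{(k)}(0)/k!,\quad u_j=a_j|c_j|,\quad s_j=\operatorname{sgn}c_j,\quad h_j=2\pi/a_j,\quad z_{jm}=c_j+imh_j.$$
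For $k\ge1$ and $c_j\ne0$, unit $j$ contributes to $e_k$ the amount
$$\sum_{m\in\mathbb Z}\rho_jz_{jm}^{-k-1}=\sum_{n\ge1}s_j\beta_je^{-nu_j}\frac{(s_jna_j)^k}{k!}.\tag{1}$$
The terms on the left are its *poles*, with mass $\rho_j$. Those on the right are its *harmonics*, with mass $s_j\beta_je^{-nu_j}$ and frequency $s_jna_j$.

Let $N$ be a large integer and put
$$\kappa=10^{-6},\quad M=\lceil N^{0.19+\kappa}\rceil,\quad P=(q\log N)^4,\quad P_0=\lfloor3P/2\rfloor.$$
A threshold is *admissible* if no $u_j$ is within relative distance $1/(10q)$ of it. Fix an admissible $U\in[N^{0.81},2N^{0.81}]$. A unit is *near* if $u_j<U$ and *far* otherwise.

We expand near units in poles, omitting the cancelling real poles of any pair whose members are both near. This also covers $c_j=0$. We expand far units in harmonics. Poles with $|m|\le P_0$ and harmonics with $n\le M$ are *early*.

Link $z$ and $z'$ if $|z-z'|\le N^{-10}\max(|z|,|z'|)$. A *cluster* is a connected component, with one member chosen as reference. For a measure $\nu$ with $Q$ atoms in $\mathbb C$ or $\mathbb C^2$, let $\|\nu\|$ be the largest modulus of a moment $\int\zeta^\alpha d\nu$ with $|\alpha|<Q$. We assign *sizes at order $k$* as follows.

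1. A cluster of early poles with reference $z_0$ has size $\|\nu\||z_0|^{-k-1}$, where $\nu$ puts their masses at $z/z_0$.
2. A *group* $G$ is a cluster of the points $z_{j1}$ of near units. The subscript $G$ denotes its reference unit. Let $\|G\|$ be the norm of the measure with masses $\rho_j$ at $(c_j,h_j)/|z_{G1}|$. The $m$th pole of $G$ has size $\|G\||z_{Gm}|^{-k-1}$. Its *tail* consists of the poles with $|m|>P_0$ and is assigned the size of pole $P_0+1$.
3. A cluster of harmonics with reference frequency $\lambda_0$ has size $\|\nu\||\lambda_0|^k/k!$, where $\nu$ puts their masses at $\lambda/\lambda_0$. A *family* is a cluster of the numbers $s_ja_j$ of far units. Its $n$th harmonic is assigned a size in the same way.

Let $L(k)$ be the largest size of a tail or a cluster of early poles. Let $H(k)$ be the largest size of a cluster of early harmonics.

Lemmas A.2 and A.3 hold whenever $N\ge q^{C_0}$, for an absolute $C_0$. It suffices to prove them for large $N$ along an arbitrary sequence of instances with $q=N^{o(1)}$. Along such a sequence, a quantity is *tame* if it is at most $\exp(N^{o(1)})$, and *negligible* if it is at most $\exp(-N^c)$ for some fixed $c>0$. We write $x\lesssim y$ if $x$ is at most a tame multiple of $y$. We pass to subsequences freely, so that a quantity which is not negligible is $\gtrsim1$.

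**Lemma A.1.** Let $\nu$ have $Q=N^{o(1)}$ atoms, of modulus at most $N^{O(1)}$.

(a) Suppose $|\log R|=O(\log N)$ and the atoms lie within $RN^{-0.1}$ of $\zeta_0$. If $g$ is analytic and bounded by $1$ on the polydisc of radius $R$ about $\zeta_0$, then $|\int g\,d\nu|\lesssim\|\nu\|$.

(b) If a part $\nu'$ of $\nu$ is at distance at least $N^{-O(1)}$ from the rest, then $\|\nu'\|\lesssim\|\nu\|$.

(c) If $0<\theta_j\le\theta\le1$ and $0\le n_1<\dots<n_Q<n\le N$ are integers, then
$$\Big|\sum_{j\le Q}\gamma_j\theta_j^n\Big|\lesssim\theta^{n-n_Q}\max_i\Big|\sum_{j\le Q}\gamma_j\theta_j^{n_i}\Big|.$$

*Proof.* Every monomial of degree $Q$ is the leading term of a product of $Q$ affine factors, one vanishing at each atom. If the atoms lie within $\varrho$ of the center, the largest centered moments $M_d$ of degree $d\ge Q$ therefore satisfy
$$M_d\le\sum_{i=1}^Q\binom Qi\varrho^iM_{d-i}.$$
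In (a), induction gives $M_d\lesssim(R/4)^d\|\nu\|$ uniformly in $d$, and we sum the Taylor series.

The recursion also shows that all moments of degree $N^{o(1)}$ are $\lesssim\|\nu\|$. For (b), multiply by $1-\prod_j(1-\prod_i\ell_{ij})$. Here $j$ indexes the atoms of $\nu'$, $i$ indexes the others, and the affine function $\ell_{ij}$ is $1$ at atom $j$ and $0$ at atom $i$. This polynomial has tame coefficients.

For (c), scale to $\theta=1$ and assume by continuity that the $\theta_j$ are distinct. Solve $\theta_j^n=\sum_id_i\theta_j^{n_i}$ by Cramer's rule. Each $|d_i|$ is a ratio of Schur polynomials, and the partition in the numerator contains that in the denominator. With the $\theta_j$ in decreasing order, each Schur polynomial lies between its leading monomial and $(N+Q)^{Q^2}$ times that monomial. Hence $|d_i|\le(N+Q)^{Q^2}$. □

We use (a) throughout to bound a sum over a group or cluster by its norm times the supremum of the summand on a complex neighborhood of radius $N^{-5}$. In particular, each object contributes to $e_k$, $N\le k\le2N$, at most a tame multiple of its size. For tails we also use $\sum_{|m|>P_0}|z_{Gm}|^{-k-1}\le N^2|z_{G,P_0+1}|^{-k-1}$.

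Let $\alpha_k$ be the contribution of the near units to $e_k$. Let $G_{nk}$ be that of the $n$th harmonics of the far units, and put $T_k=\sum_{n=M+1}^{M+q}|G_{nk}|$.

**Lemma A.2.** Let $N\le k\le2N$.

(a) For $i\ge0$, $|\alpha_{k+i}|\le e^N(2/h)^iL(k)$, where $h$ is the least $h_j$ of a near unit.

(b) For $M<n\le N$, the $n$th harmonic of each family has size at most $e^{-3N}H(k)$.

(c) $\sum_{n>M}|G_{nk}|\le2T_k\le e^{-2N}H(k)$.

*Proof.* Every retained pole has modulus at least $h$, so Lemma A.1(a) gives (a).

For two far units $i,j$, at most one prime $p\in[P,P_0]$ admits an $n\le M$ with $p\nmid n$ and $|na_i/(pa_j)-1|<1/N$. Indeed, fractions belonging to distinct primes $p,p'$ differ by at least $1/(pp')$. Choose $q$ primes in $[P,P_0]$ that are exceptional for no pair.

For a family $F$, let $g_F(n)$ be the norm of its $n$th harmonic and let $g_F$ be the maximum over these primes. By Lemma A.1(c),
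$$g_F(n)\lesssim e^{-U(n-P_0)}g_F,\qquad P_0<n\le N.\tag{2}$$
Start with a family maximizing $g_Fa_F^k$. While there is an $F'$ with $a_F/M\le a_{F'}\le0.6a_F$ and $g_{F'}>g_F$, replace $F$ by $F'$. This loses a factor of at most $M^{qk}$. Choose one of the primes with $g_F(p)=g_F$.

Consider the early clusters that come within relative distance $N^{-2}$ of $s_Fpa_F$. They consist of harmonics of whole families, with indices $mp$. By (2) and the choice of $F$, those with $m\ge2$ have norms negligible relative to $g_F$. Lemma A.1(b) separates $F$ from the other families with $m=1$. Hence $H(k)\gtrsim g_Fa_F^k/k!$. By (2), the size in (b) is at most $\exp(N^{1+o(1)}-UM/2)H(k)$, and $UM\ge N^{1+\kappa}$.

Part (b) gives the second inequality in (c). The sequence $n^{-k}G_{nk}$ satisfies a linear recurrence of order at most $q$ with roots in $(0,e^{-U})$. Each term is thus at most $2^qe^{-U}$ times the largest of its $q$ predecessors in modulus. Since $qk/M=o(U)$, the first inequality follows. □

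The next lemma is the heart of the proof.

**Lemma A.3.** There is a $k\in[N,2N]$ with $|e_k|>e^{-N}(L(k)+H(k))$.

*Proof.* Suppose not. The functions $L$ and $H$ cannot both vanish. Otherwise the preceding proof would give $e_k=0$ for all $k\ge N$, and the bounded function $f$ would be constant.

*Step 1: No harmonic dominates.* Suppose first that $L\ne0$. It is the maximum of $N^{o(1)}$ geometric sequences, so one of them equals $L$ on an interval $J\subset[N,2N]$ of length $N^{1-o(1)}$. Rescale $z$ and $f$ so that this size is identically $1$. The $u_j$ do not change. Let $\lambda_*$ be the center of $J$. Let $J_1,J_2,J_3$ be the concentric intervals of lengths $|J|/2$, $|J|/4$ and $6N^{1-2\kappa}$.

We claim that $H$ is tame on $J_1$. Otherwise some cluster has size at least $\exp(N^c)$ there. The second differences of its log size are at least $-1/N$, so $H\ge\exp(N^c/2)$ on an interval of length $\sqrt N$. There are at most $N^{0.2}$ clusters, so a single cluster attains $H$ on a subinterval of length $N^{0.3}$. Let $\lambda_0$ be its frequency.

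On the middle third of this subinterval, clusters with $\big||\lambda/\lambda_0|-1\big|>N^{-0.25}$ are negligible relative to $H$. So are the poles and the late harmonics. The remaining clusters contain at most $q$ harmonics. Multiply their masses by $\lambda^k$ and place them at $\lambda/\lambda_0$. By Lemma A.1(b) and (a), their contribution is $\gtrsim H$ at one of $q$ consecutive orders. This contradicts our supposition. The same argument disposes of the case $L=0$, after multiplying $f$ by a large constant.

It follows that $e_k$ and the late harmonics are negligible on $J_1$. We will show that every tail and every cluster of early poles has negligible size at $\lambda_*$, contradicting $L=1$.

*Step 2: Windows.* The geometric sequences defining $L$ are at most $1$ on $J$. Those whose reference modulus differs from $1$ by more than $N^{-1+\kappa}$ are therefore negligible on $J_2$. We *discard* the tails of this kind.

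Call an early pole cluster, or a pole of an undiscarded tail, *live* if its modulus is within $N^{-1+2\kappa}$ of $1$. The others have negligible total size on $J_2$. Live sizes vary by bounded factors on $J_3$.

Let $\Omega$ be the set of absolute values of early frequencies, so $|\Omega|\le qM$. An early harmonic cluster is negligible at any $k\in J_2$ with $\big|k-|\lambda_0|\big|\ge N^{0.6}$. Indeed, moving $k$ toward $|\lambda_0|$ by $N^{0.6}/2$ multiplies its size by at least $\exp(N^{0.1})$.

For $\lambda\in J_3$, $N^{0.8}\le b\le N^{0.82}$ and real $y$, define the *window*
$$\mathcal W(e)=\sum_{|k-\lambda|\le N^\kappa b}w(k)e_k,\qquad w(k)=\exp\Big(-\frac{(k-\lambda)^2}{2b^2}+iy(k-\lambda)\Big).$$
Its value is negligible. So is the contribution of the early harmonic clusters at distance more than $2N^\kappa b$ from $\lambda$.

For $\big|\log|z|\big|\le N^{-0.9}$ and $|\arg z-y|\le\pi$, Poisson summation gives
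$$\mathcal W(z^{-k})=\sqrt{2\pi}\,b\,z^{-\lambda}\big[e^{-b^2(y+i\log z)^2/2}+\text{negligible}\big].\tag{3}$$
Thus live poles with $|\arg z-y|>N^\kappa/(4b)$ contribute negligibly.

For $y=O(N^{-0.61})$ and complex $\omega=\lambda+O(N^{2\kappa}b)$, we also have
$$\sum_{k\ge0}w(k)e^{-\omega}\omega^k/k!=w(\omega)\big(1+O(N^{-0.1})\big).\tag{4}$$
To see this, let $\theta=y+Z/b$ with $Z$ standard normal. The sum equals
$$E\exp\big(i\theta(\omega-\lambda)+\omega(e^{i\theta}-1-i\theta)\big).$$
Shifting $Z$ by $i(\omega-\lambda)/b$ extracts $w(\omega)$ and leaves an exponent $O(N^{-0.2})(1+Z^2)$.

*Step 3: The middle groups.* Choose an admissible $V\in[N^{0.8},2N^{0.8}]$. A near unit is *slow* if $u_j<V$ and *middle* otherwise. No group contains both kinds. The early poles of a middle group have sizes comparable to its tail. Hence a middle group with discarded tail is negligible in its entirety, and the others have $c_j=\pm1+O(N^{-1+\kappa})$.

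Steps 3–5 show that these other middle groups also have negligible size at $\lambda_*$. By reflection it suffices to treat those near $+1$. Let $I$ be the set of their units, and suppose that one of the groups has size $\gtrsim1$. Put
$$\delta=10^{-4},\quad\eta=N^{-0.2+\delta},\quad y_0=N^{-0.61},\quad D=N^{\delta/2},$$
$$b_1=\eta N=N^{0.8+\delta},\qquad b_2=1/(\eta y_0)=N^{0.81-\delta}.$$

We first choose $t_*\in[Ny_0,2Ny_0]$. For $j\in I$ and $d\le D$, consider two ranges of integers $p$.

(i) If $pa_j/d\in[N/2,3N]$, call $p$ *blocked* when $t_*d/(pa_j)$ is within $N^{2\kappa}/b_1$ of the argument of a slow pole in $|z-1|\le3y_0$.

(ii) If $2\pi p/(a_jd)\in[y_0/3,3y_0]$, call $p$ *blocked* when $t_*a_jd/(2\pi p)$ is within $N^{2\kappa}b_2$ of $\Omega$.

There are $O(qVy_0)$ poles in (i). For uniformly random $t_*$, each $p$ in either range is blocked with probability at most $N^{-\delta+3\kappa+o(1)}$. Summing over $j$ and $d$, we can fix $t_*$ so that the blocked fraction of every range is at most $N^{-\delta/3}$.

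For $v\in[V/2,2U]$ and $\xi\in\mathbb C^2$, put
$$X_j=N^{1-2\kappa}\log c_j,\quad Y_j=\eta^{-1}\log(a_j/v),\quad\lambda=\lambda_*+N^{1-2\kappa}\xi_1,\quad t=t_*+\xi_2/\eta,$$
$$\Phi_\xi(v)=v^{-1/2}\sum_{j\in I}\beta_jc_j^{-\lambda}\exp(-Y_j^2/2+it\eta Y_j).\tag{5}$$
A group is *active at $v$* if its reference unit has $|Y|\le N^\kappa$. The number $v$ is active if some group is. Inactive groups contribute negligibly.

The norm $\|\Phi_\xi\|=\sup_v|\Phi_\xi(v)|$ is tame for $|\xi_1|,|\xi_2|\le4$. Let $A$ be its maximum over $\xi\in[-1,1]^2$. We claim that $A\gtrsim1$. If $A$ were negligible, truncating the Taylor series at degree $N^c$, with $c$ small, and applying Markov's inequality would make all derivatives of order below $q$ at $\xi=0$ negligible. These derivatives are the moments in $(X,Y)$ of the terms of (5). At $v=a_G$, Lemma A.1(b) isolates the group $G$ and Lemma A.1(a) removes the weights. Every group in $I$ would then have negligible size.

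Fix a maximizing real $\xi$, with its $\lambda$ and $t$, and write $\Phi=\Phi_\xi$. A Taylor polynomial of degree $N^{o(1)}$ approximates (5) within $A/10$ on the polydisc of radius $2$. Bernstein's ellipse inequality then bounds (5) by $O(A)$ within complex distance $N^{-o(1)}$ of $\xi$. Thus
$$\|\partial^\alpha\Phi\|\le O(A)\,\alpha!\,N^{o(1)|\alpha|}.$$
This has the following consequence.

**(S)** Let $g(X,Y)$ be analytic and equal to $1+O(N^{-\kappa})$ for $|X|,|Y|\le N^{2\kappa}$. Restricting (5) to the active groups and multiplying its terms by $g(X_j,Y_j)$ changes it by $O(N^{-\kappa}A)$.

Indeed, expand $g-1$ to degree $N^{\kappa/2}$ and use the derivative bounds with Cauchy's estimates. The Taylor remainder on the active groups and the polynomial terms on the inactive groups are negligible.

Now fix $v$ with $|\Phi(v)|=A$, and a unit $j_0$ in a group active at $v$. Admissibility gives
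$$V(1+1/(15q))\le v\le U(1-1/(15q)).\tag{6}$$

We will use one counting fact. Given $\alpha$ and $\epsilon>0$, at most $4\epsilon B+1$ primes $p\le B$ admit an integer $n$ with $p\nmid n$ and $|p\alpha-n|\le\epsilon$. The points $(p,n)$ have distinct slopes. Consecutive ones form with the origin nonoverlapping lattice triangles inside a parallelogram of area $2\epsilon B$, which proves the bound.

*Step 4: The case $v\ge N^{0.805}$.* Fix $d\le D$. Call a prime $p\le3Nd/v$ *good* if, for every unit with $a_j\ge VN^{2\delta}$,
$$|na_j-pv/d|\le N^{3\kappa}b_1\quad\text{implies}\quad p\mid n.$$
The other primes form a fraction at most $N^{3\kappa-\delta+o(1)}$ of the integers in this range. By Ingham's theorem there is a good prime $p_d$, not blocked in (i) for $(j_0,d)$, such that $\lambda_d=p_dv/d$ is within $N^{1-5\kappa}$ of $\lambda$. Take the window with center $\lambda_d$, width $\eta\lambda_d$ and $y=t/\lambda_d$.

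The near units outside $I$ contribute negligibly. Their sum consists of the early pole clusters and the tails outside $I$, minus the early poles of $I$. Slow poles are avoided because $p_d$ is not blocked. Early middle poles near the unit circle have imaginary parts $o(y_0)$. The remaining middle poles are negligible or lie near $-1$.

The far units also contribute negligibly. Consider those with a multiple $m_ja_j$, $m_j\le N^{0.02}$, within relative distance $N^{2\kappa}\eta$ of $v/d$. Cluster the numbers $s_jm_ja_j$, and retain the clusters that come within relative distance $4N^\kappa\eta$ of $\pm v/d$. Any unit with an early harmonic in $J$ has $a_j\ge VN^{2\delta}$. So for a good $p$ with $pv/d\in J_1$, the harmonics of indices $m_jp$ from one retained cluster form a union of early clusters and late harmonics of families. For $p=p_d$, these unions contain all early harmonics near the window.

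Let $\omega$ be the reference modulus of a retained cluster. The size of its union is at most $e^{p\omega}$ times its norm, and attains this within a polynomial factor at the order nearest $p\omega$. Each moment, multiplied by $e^{p\omega}$, has the form $\sum\gamma_j\theta_j^p$, where by (6)
$$\theta_j=e^{\omega-m_ju_j}\le e^{-U/(20q)}.$$
By Step 1 and Lemma A.2(b), this sum is tame at $q$ good primes with $pv/d$ in the left part of $J_1\setminus J_2$. Lemma A.1(c) makes it negligible at $p_d$.

The contribution of $I$ to the window is therefore negligible. We compute it from the right side of (1). For harmonic $n$, put $v'=\lambda_d/n$ and define $Y_j$ relative to $v'$, so that $na_j=\lambda_de^{\eta Y_j}$. By Gaussian and Poisson decay, inactive groups and the truncation of the window have negligible total effect.

By (4), an active unit contributes $\beta_jc_j^{-\lambda}e^{-Y_j^2/2+it\eta Y_j}g(X_j,Y_j)$, where
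$$\begin{aligned}\log g={}&\lambda\log c-\lambda_de^{\eta Y}(c-1)+it(e^{\eta Y}-1-\eta Y)\\&+\tfrac12\big[Y^2-\eta^{-2}(e^{\eta Y}-1)^2\big]+O(N^{-0.1}).\end{aligned}$$
On the polydisc of (S) we have $|\log c|\le N^{-1+4\kappa}$. Also $t\eta^2=O(N^{-0.01+2\delta})$. Hence $\log g=O(N^{-\kappa})$, and
$$\sum_{n:\ v'=p_dv/(dn)\text{ active}}(v'/v)^{1/2}\big[\Phi(v')+O(N^{-\kappa}A)\big]\quad\text{is negligible}.\tag{7}$$

Multiply (7) by the Möbius function $\mu_{\rm M}(d)$ and sum over $d\le D$. The terms with $p_d\mid n$ have $v'=v/m$ for an integer $m$, and the total coefficient of $\Phi(v/m)$ is
$$m^{-1/2}\sum_{d\mid m,\ d\le D}\mu_{\rm M}(d).$$
This is $1$ for $m=1$ and $0$ for $1<m\le D$. At most $q$ values of $m$ are active, and each has $N^{o(1)}$ divisors. These terms, with their errors, therefore sum to $\Phi(v)+o(A)$.

If $p_d\nmid n$, goodness forces $v'\le2VN^{2\delta}$. There are $O(qDN^{\delta+\kappa})$ such terms, each of size $O(N^{\delta-0.0025}A)$. Their sum is $o(A)$. We obtain $A=o(A)$, a contradiction.

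*Step 5: The case $v<N^{0.805}$.* For each $d\le D$, the same counting gives a prime $p_d$, not blocked in (ii) for $(j_0,d)$, with two properties. First, writing $y_d=2\pi p_d/(vd)$, the number $\lambda_d=t/y_d$ is within $N^{1-5\kappa}$ of $\lambda$. Second, for every unit with $a_j\le UN^{-2\delta}$,
$$|mh_j-y_d|\le N^{2\kappa}/b_2\quad\text{implies}\quad p_d\mid m.$$
Take the window with center $\lambda_d$, width $b=1/(\eta y_d)$ and $y=y_d$.

This window avoids $\Omega$, so the far units contribute negligibly. A live slow pole that is not suppressed by (3) would have $c_j=1+o(1/q)$ and $p_d\mid m$. It would follow that $u_j\ge v(1-o(1/q))>V$, which is impossible. The other near units outside $I$ are handled as in Step 4. So the contribution of $I$ is again negligible.

This time we compute it from the left side of (1). Poles with $m\le0$ are suppressed by (3). For $m>0$, put $v'=2\pi m/y_d$, so that $mh_j=y_de^{-\eta Y_j}$. Inactive groups are again suppressed. On the polydisc of (S),
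$$\log z=\log c+iy_de^{-\eta Y}+O(y_0|\log c|+y_0^2).$$
By (3), an active unit contributes
$$\sqrt{2\pi}\,b\,e^{-it}(v')^{-1}\beta_jc_j^{-\lambda}e^{-Y_j^2/2+it\eta Y_j}g(X_j,Y_j),$$
with $g$ as in (S). Consequently
$$\sum_{m:\ v'=vdm/p_d\text{ active}}(v/v')^{1/2}\big[\Phi(v')+O(N^{-\kappa}A)\big]\quad\text{is negligible}.$$

Sum against $\mu_{\rm M}(d)$. The terms with $p_d\mid m$ involve integer multiples of $v$, with the same coefficients as in Step 4, and give $\Phi(v)+o(A)$. The others have $v'\ge UN^{-2\delta}/2$. Again there are $O(qDN^{\delta+\kappa})$ of them, each of size $O(N^{\delta-0.0025}A)$. This is a contradiction.

All middle groups are thus negligible on $J_3$, and we discard their tails.

*Step 6: The remaining poles.* An undiscarded group now has $1/(4V)\le h_G\le1$. Here an *object* means an early pole cluster or one pole of an undiscarded tail.

Let $\mathcal Z$ be a set of objects within $N^{-2}$ of a point $z_0$, where $1/3\le|z_0|\le2$. Suppose it is at distance at least $N^{-11}$ from all other objects. We claim that $\mathcal Z$, measured as a single cluster, has negligible size at $\lambda_*$.

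We need only consider its live members. Take $b=N^{0.808}$ and $y=\arg z_0$. Since $|\Omega|N^\kappa b=o(|J_3|)$, some center $\lambda'$ in the middle half of $J_3$ is at distance more than $4N^\kappa b$ from $\Omega$. Up to negligible errors, the windows at $\lambda',\lambda'+1,\dots$ see only the live objects within $N^{-0.805}$ of $z_0$. These contain $N^{o(1)}$ poles. The window values are the moments of the measure that puts mass $\rho\,\mathcal W(z^{-k-1})$ at $1/z$, so this measure has negligible norm. Lemma A.1(b) isolates $\mathcal Z$. Then (3) and Lemma A.1(a), with $R=1/N$, remove the weight. This proves the claim.

Suppose that some tail has size $\gtrsim1$. Write $S_G$ for the size of the tail of $G$ at $\lambda_*$. Choose an undiscarded $G$ maximizing $S_Gh_G^{-\Lambda}$, where $\Lambda=N^{o(1)}$ is specified below. Then $S_G\gtrsim1$.

As in Lemma A.2, choose $q$ primes $p\in[P,P_0]$ such that, whenever $h_j\ge1/N$, the inequality $|mh_j-ph_G|\le N^{-1.5}$ implies $p\mid m$. For each of them, choose a radius in $[N^{-2}/2,N^{-2}]$ whose circle about $z_{Gp}$ stays $N^{-3}$ away from all objects. Apply the claim to the objects inside.

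These consist of the $p$th poles of some groups, including $G$, and of tail poles with indices $2p,3p,\dots$. The latter belong to groups with $h\le0.6h_G$, so their sizes are at most $0.6^\Lambda S_G$. Subtract them and isolate $G$ by Lemma A.1(b). Since $|z_{Gp}|\le|z_{G,P_0+1}|$, we obtain for $0\le l<q$
$$|z_{G,P_0+1}|^{-\lambda_*-1}\Big|\sum_{j\in G}\rho_j\Big(\frac{c_j+iph_j}{|z_{G1}|}\Big)^l\Big|\lesssim0.6^\Lambda S_G+\text{negligible}.$$
The sum is a polynomial in $p$ of degree below $q$. Interpolation at the $q$ primes recovers all the moments that define $\|G\|$. Hence $S_G\lesssim0.6^\Lambda S_G+\text{negligible}$, with a tame factor that depends only on $q$ and $N$. A sufficiently large $\Lambda=N^{o(1)}$ gives a contradiction.

All tails are therefore negligible, and we discard them. The claim now applies to each live cluster of early poles and makes it negligible too. This contradicts $L(\lambda_*)=1$. □

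### Proof of Theorem 2.1

Assume $f$ is nonconstant and take $N=\lceil q^{C_0}\rceil$. Cut the line at the points $c_j+lN^{-20}/a_j$, for integers $|l|\le N^{21}$. On each resulting cell, every $u_j(x)=a_j|c_j-x|$ either stays at least $N$ or varies by at most $N^{-20}$.

At one point of the cell, choose $U$ at relative distance at least $1/(5q)$ from every $u_j$. This is possible because the excluded values of $\log U$ have total length below $\log2$. Then $U$ is admissible throughout the cell, and the near units are the same throughout. If there are any, the cell has length at most $N^{-20}h$.

Regard $\alpha_k,G_{nk},T_k$ as functions of the expansion point $x$. Approximate $\alpha_k(x)$ by its Taylor polynomial of degree $N-1$ at a point of the cell, and let $E_k$ be the supremum of the error on the cell. For every $x$ in the cell, Lemma A.2(a) bounds $\alpha_k$ by $e^{3N}L(k)$ on the disc of radius $h/8$ about $x$. Cauchy's estimate gives $E_k\le e^{-2N}L(k)$, with $L$ computed at that $x$.

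Let $R_k$ be this Taylor polynomial plus $\sum_{n\le M}G_{nk}$. Then
$$|f^{(k)}(x)/k!-R_k(x)|\le E_k+2T_k(x).$$
Define
$$Q_k(x)=R_k(x)^2-4(q+1)\Big(E_k^2+\sum_{n=M+1}^{M+q}G_{nk}(x)^2\Big).$$
By the Cauchy–Schwarz inequality, $Q_k(x)>0$ implies $f^{(k)}(x)\ne0$. By Lemmas A.2 and A.3, at every $x$ in the cell some $Q_k$, $N\le k\le2N$, is positive.

Each $Q_k$ is a real exponential polynomial with $O(N^2)$ terms. The zeros of those that are not identically zero cut the cell into $O(N^3)$ intervals. On each interval some $f^{(k)}$ has no zero, so $f$ has at most $2N$ zeros there by Rolle's theorem. Including endpoints, the total is $O(qN^{25})$, which is polynomial in $q$. □

We now return to the notation of Section 2.

### Proof of Corollary 2.1

Write $\Psi(f)=\int_0^11_{\{\Psi(f)>s\}}\,ds$. Each set in the integral is $\{f>t\}$ or $\{f\ge t\}$ for some $t$. By Theorem 2.1, applied to $f-t$, its indicator has variation at most $2Z_q$ on a line. □

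### Proof of Corollary 2.2

The polynomial $g$ is the $l$th iterate of $2x^2-1$. Second differences of $\sigma$ approximate this quadratic uniformly on compact sets with three units.

Under $x=\cos\theta$, the measure $\mu$ becomes uniform on $[0,\pi]$ and $g$ has $2^{l-1}$ periods. If $Z_q\le2^{l-2}$, then $f$ does not change sign on at least half of them. On a third of each such period, $|f-g|\ge1/2$. Hence $\rho_\mu(f,g)\ge1/6$. □

### Proof of Theorem 2.2

Let $g=\Psi\circ f$ and $n=\lceil8rZ_q/\varepsilon\rceil$, and let $o$ be uniform on $[0,1/n]^r$. Changing one coordinate at a time and using Corollary 2.1 gives
$$E\int|g(x)-g(\lfloor nx\rfloor/n+o)|\,dx\le2rZ_q/n\le\varepsilon/4.$$
Fix an offset that attains this bound and absorb it in the biases. Round the resulting step function down to multiples of $1/\ell$, where $\ell=\lceil4/\varepsilon\rceil$. The rounded function is within $\varepsilon/2$ of $g$. It is determined by a binary array indexed by grid points and levels, and the $L_1$ distance between two such functions is at most the normalized Hamming distance between their arrays.

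Following Bartlett and Williamson (1996), use the $W=q(r+2)+1$ variables $\beta_j$, $e^{b_j}$ and $e^{w_{ji}/n}$. Each entry of the array is determined by the sign of a polynomial in these variables, of degree at most $\Delta=1+q(rn+1)$.

Take a maximal $\varepsilon/2$-separated collection of arrays, of cardinality $B$. With positive probability, $m=W+\lceil4\varepsilon^{-1}\log B\rceil$ random entries distinguish all its members. Thus $B\le(8e\Delta m/W)^W$, which gives $\log B=O(W\log(\Delta/\varepsilon))$. Finally, $\mathcal N(\varepsilon)\le B$ and $\log\Delta=O(\log(2qr/\varepsilon))$. □

### Proof of Corollary 2.3

For least squares over $B$ functions with values in $[0,1]$, the expected squared error is at most twice the least squared error in the class plus $O(n^{-1}\log2B)$ (Györfi, Kohler, Krzyżak, & Walk, 2002, Theorem 7.1). Passing from $\Psi\circ f$ to the cover increases the squared error by at most $2K/n$. Apply Theorem 2.2. When $\Psi$ is truncation, the infimum tends to zero by Corollary 2.3 of Hornik et al. (1989). □

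### Proof of Corollary 2.4

Put $x=e^s$ and take the logarithm of the ratio of the two sides. Its derivative belongs to $\Sigma_q^1$. Apply Theorem 2.1 and Rolle's theorem. □
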